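# Linear Speedup and Minimax Regret of a Distributed Online Newton Method under Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a network of agents gains by cooperating on exp-concave losses. There are $n$ agents on a connected graph of diameter $\Delta$. Their losses are 1-Lipschitz and $\alpha$-exp-concave, with $\alpha\le1$, on a convex set of diameter at most one in $\mathbb R^d$. The loss distributions may differ between agents and change adaptively, but the draws within a round are conditionally independent. If the expected network losses share a minimizer and the horizon satisfies $T\ge\max\{d\Delta,d^2/\alpha^2\}$, our algorithm has expected regret per agent

$$O\Big(\Delta\sqrt d+\frac{d}{\alpha n}\ln\frac{e\alpha^2nT}{d^2}\Big).$$

Thus the coefficient of $\ln T$ in the regret of the online Newton step is divided by $n$, and the cost of the network does not grow with time. Neither smoothness nor strong convexity is required. For the same horizons we extend the bound to any amount of drift of the minimizer. When the domain is a ball, we prove that these bounds are optimal up to a universal constant on every graph. The agents exchange real vectors along a spanning tree, and each update solves convex programs.

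## 1. Introduction

A network of $n$ sensors or learners collects $n$ times as much data as any one member. Distributed online optimization should turn these data into better decisions. For convex losses, distributed first-order methods have regret of order $\sqrt T$ [2–4]. For exp-concave losses, a single learner achieves $O(d\ln T)$ with the online Newton step (ONS), which replaces the Hessian by a matrix built from gradients [5]. Chu [1] proposed running ONS at each agent and averaging neighboring decisions. Qiu, Zhang and Wan [6] recently proved a polylogarithmic bound on the network regret of a different distributed version.

Neither bound improves when agents are added. For arbitrary losses no bound can, because all agents may receive the same loss. However, the setting of [1] has two further features. The comparator in its main theorem minimizes the network loss of every round, and the sensors in its experiment observe one parameter through independent noise. We ask what regret these two features make possible.

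The difficulty is that averaging gradients reduces their noise but not their mean. For nonsmooth losses, the mean can remain large arbitrarily close to the optimum. The usual analysis of ONS treats both parts alike, so it gives no gain from averaging.

Our contributions, under the assumptions of Section 3 and for $T\ge\max\{d\Delta,d^2/\alpha^2\}$, are the following.

(i) We prove the linear speedup stated in the abstract. The main tool is a regret inequality that charges the noise quadratically and the mean only linearly (Lemma 5).

(ii) We allow the minimizer to move. Let $\Lambda$ bound the expected total gap between the best fixed decision and the best decisions of the individual rounds. The diameter then multiplies a term that is eventually logarithmic in $\Lambda$, while the noise term is still divided by $n$ (Theorem 1). If $\alpha\ge d^{-1/2}$, one algorithm attains this bound for all $\Lambda$ without knowing it.

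(iii) For the ball, we prove a matching lower bound on every connected graph and for every $\Lambda$. It holds even when agents see their whole loss functions and send unlimited messages (Theorem 2).

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 gives the algorithm, and Section 5 bounds its regret. Section 6 proves optimality and returns to sensor networks. Section 7 concludes.

## 2. Related Work

The bound stated in [1] concerns each agent's own losses. Its constants grow with $n$ and with the condition numbers of the local matrices. Its proof treats the entries of powers of a stochastic matrix as geometrically decaying, although their row sums equal one, so we do not rely on it.

In our normalization, Qiu et al. [6] obtain regret $O(d(1-\sigma_2)^{-1/2}\ln^2T)$ for arbitrary exp-concave losses, where $1-\sigma_2$ is the spectral gap. They prove a nearly matching lower bound on cycles. They communicate by gossip, whereas we use a spanning tree. Our lower bound hides losses at distant agents, as in [4, 6].

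Speedup from independent samples is known for smooth losses, through minibatching [7] and, for slowly changing distributions, through federated methods [8]. An adversary who chooses distributions appears in [9]. To our knowledge, a linear speedup for general exp-concave losses with changing distributions was not known.

For one learner without noise, a common minimizer leads to the low-regret cutting-plane game [10]. Cai et al. [11] obtained regret $O(d)$ in this game for all horizons. Sakaue [12] obtained $O(\sqrt d)$ for the related inverse optimization problem, and Gupta et al. [13] obtained it for the game itself. Sakaue [14] proved a small-loss bound of the form $O(\sqrt d+d^{1/4}\sqrt\Lambda)$. These noiseless rates are not new here. They do not directly give logarithmic regret under noise, because noisy gradients keep producing invalid cuts.

We borrow several ideas. Regularizing a mean and a covariance comes from the Gaussian view of ONS [15]. Stretching an ellipsoid between two centers is in the spirit of the inscribed ellipsoid method [16]. Geometrically spaced scales appear in [12], which credits Dewasurendra. We combine experts as in MetaGrad [17] and handle delay by interleaving copies [18].

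## 3. Preliminaries

### 3.1. Notation and Basic Facts

The letters $C,c$ denote positive universal constants, which may change between lines. We write $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$, $y_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$. Define

$$M(N)=\begin{cases}\sqrt N,&N\le d^2/\alpha^2,\\[2pt] \dfrac d\alpha\Big(1+\ln\dfrac{\alpha^2N}{d^2}\Big),&N>d^2/\alpha^2,\end{cases}\qquad Q(z)=\begin{cases}z,&z\le d,\\ d\,(1+\ln(z/d)),&z>d.\end{cases}$$

The function $M(N)$ is the familiar regret of one learner over $N$ rounds: the gradient descent rate at first, and the Newton rate later. Both functions are nondecreasing. For $p\ge1$ they satisfy $M(pN)\le pM(N)$ and $Q(pz)\le pQ(z)$.

A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

**Lemma 1** (see [5]). *Let $f$ be $\alpha$-exp-concave, let $g\in\partial f(x)$, and put $z=\langle g,x-u\rangle$. If $\alpha|z|\le1$, then $f(x)-f(u)\le z-\alpha z^2/4$.*

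*Proof.* Concavity gives $e^{\alpha(f(x)-f(u))}\le1+\alpha z$. Now use $\ln(1+y)\le y-y^2/4$ for $-1<y\le1$. □

For a convex function $h:\mathbb R\to\mathbb R$, put

$$\hat h(r,s)=\frac12\int_{-1}^1h(r+sz)\,dz .$$

This function is jointly convex, and it is nondecreasing in $s\ge0$. If $h$ is even, symmetry and Jensen's inequality give

$$\hat h(r,s)\ge\hat h(0,s)\ge h(s/2).\tag{1}$$

For $\varepsilon>0$, let $\sigma^2=\max\{\varepsilon^2,1/d\}$. For $\mu\in\mathbb R^d$ and $\Sigma\succ0$, define

$$K_\varepsilon(\mu,\Sigma)=\frac{\|\mu\|^2+\operatorname{tr}\Sigma}{\sigma^2}-\ln\det\frac{\Sigma}{\sigma^2}-d\ \ge0 .$$

Substituting each of the two possible values of $\sigma$ shows that

$$K_\varepsilon(u,\varepsilon^2I)\le Q(\varepsilon^{-2})\qquad\text{whenever }\|u\|\le1.\tag{2}$$

### 3.2. Distributed Online Optimization Problem

There are $n\ge2$ agents on a known connected undirected graph of diameter $\Delta$. The horizon $T$ and the parameter $\alpha$ are known. In round $t$, agent $i$ chooses $x_i(t)\in\mathcal X$ and observes a subgradient $g_i(t)$ of its loss $f_{t,i}$ at that point. It then sends real-valued messages to its neighbors, which arrive before round $t+1$.

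Let $\mathcal H_t$ denote the whole history before the losses of round $t$ are drawn. We assume the following.

(i) The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most 1.

(ii) Every loss is 1-Lipschitz and $\alpha$-exp-concave on $\mathcal X$, where $0<\alpha\le1$. Subgradients are selected by a fixed measurable rule and have norm at most 1.

(iii) Given $\mathcal H_t$, the losses $f_{t,1},\dots,f_{t,n}$ are independent. They are integrable, and their conditional distributions are otherwise arbitrary.

Every deterministic loss sequence satisfies (iii). For diameter $D$ and Lipschitz constant $L$, multiply our upper bounds by $LD$ and replace $\alpha$ by $\min\{\alpha LD,1\}$.

The expected network loss is

$$F_t(x)=\frac1n\sum_{j=1}^n\mathbb E[f_{t,j}(x)\mid\mathcal H_t].$$

Let $x^*$ minimize $\mathbb E\sum_tF_t$ over $\mathcal X$. The regret of agent $i$ is

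$$R_{T,i}=\mathbb E\sum_{t=1}^T\big(F_t(x_i(t))-F_t(x^*)\big).$$

In our algorithm all agents play the same point. Hence $nR_{T,i}$ also equals the expectation of $\sum_{t,j}(f_{t,j}(x_j(t))-f_{t,j}(x^*))$, the quantity defined in [1].

We say that the *drift is at most $\Lambda$* if

$$\mathbb E\sum_{t=1}^T\Big(F_t(x^*)-\min_{\mathcal X}F_t\Big)\le\Lambda .$$

The case $\Lambda=0$ means that the functions $F_t$ share a minimizer. Individual agents need not have that minimizer. The value $\Lambda=T$ imposes no restriction.

## 4. Distributed Multiscale Newton Algorithm

### 4.1. Algorithm

Set

$$\tau=2\Delta,\qquad S=\Big\lceil\frac T{2\tau}\Big\rceil,\qquad\beta=\frac\alpha{32},\qquad\eta=\frac{\alpha n\tau}{32}.$$

We first describe a *core learner*. At steps $b=1,\dots,S$, it outputs $x_b\in\mathcal X$ and receives a vector $g_b$ with $\|g_b\|\le1$. Write

$$y_b(\mu)=\langle g_b,\mu-x_b\rangle,\qquad\ell_b(\mu)=y_b(\mu)+\beta y_b(\mu)^2 .$$

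The learner combines experts indexed by the integers $0\le k\le1+\log_2T$.

**Levels.** Each expert has levels $j=0,\dots,J$. Level $j$ has a curvature $\eta_j$, a range $\delta_j$, a penalty $\psi_j$ and a resolution $\varepsilon_j$. We suppress their dependence on $k$. Level 0 always has

$$\eta_0=\beta,\qquad\delta_0=1,\qquad\psi_0(r)=\beta r^2 .$$

Expert 0 has $J=0$ and $\varepsilon_0^2=\min\{1/(\alpha\sqrt S),\,d/(\alpha^2S)\}$.

For expert $k\ge1$, put $\gamma=2^{-k}$ and $\omega=\max\{\alpha,\gamma\sqrt d\}$. Let $J$ be the least positive integer with $\eta2^{-J}\le\omega$. For $1\le j\le J$, define

$$\eta_j=\eta2^{j-J-1},\qquad\gamma_j=\gamma2^{-j},\qquad\delta_j=\frac{\gamma_j^2}{16\eta_j},$$

and let $\psi_j$ be the Huber function

$$\psi_j(r)=\begin{cases}\eta_jr^2,&|r|\le\gamma_j/(2\eta_j),\\ \gamma_j|r|-\gamma_j^2/(4\eta_j),&\text{otherwise.}\end{cases}$$

The resolutions are $\varepsilon_j^2=\delta_{j+1}/\eta_j$ for $0\le j<J$, and $\varepsilon_J^2=d/(\eta^2S)$.

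For every expert, set

$$h_j(r)=\psi_j\big((|r|-\varepsilon_j)_+\big)\quad(j<J),\qquad h_J=\psi_J .$$

These functions are even, convex and nonnegative.

**Experts.** An expert keeps one center $\mu\in\mathcal X$ and one matrix $\Sigma_j\succ0$ for each level. Its objective after $b$ steps is

$$\Phi_b(\mu,\Sigma_0,\dots,\Sigma_J)=\sum_{j=0}^J\frac{612}{\eta_j}K_{\varepsilon_j}(\mu,\Sigma_j)+\sum_{a=1}^b\Big[\ell_a(\mu)+\sum_{j=0}^J\hat h_j\big(y_a(\mu),\|g_a\|_{\Sigma_j}\big)\Big].\tag{3}$$

This function is bounded below. At step $b$, expert $k$ uses a fixed deterministic rule to find a point where $\Phi_{b-1}$ is within $1/S$ of its infimum. It proposes the center $\mu_b^k$ of that point.

**Combination.** Fix prior weights $\pi_k\ge0$ with $0<\sum_k\pi_k\le1$. The core learner outputs

$$x_b=\frac{\sum_kw_{b,k}\,\mu_b^k}{\sum_kw_{b,k}},\qquad w_{b,k}=\pi_k\exp\Big(-\beta\sum_{a<b}\ell_a(\mu_a^k)\Big).\tag{4}$$

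**Algorithm 1.**

1. Fix a root and a breadth-first spanning tree. Divide time into $2S$ blocks of $\tau$ rounds, padding the end with zero losses.
2. The root runs two copies of the core learner, one for odd blocks and one for even blocks. Their first outputs are known to all agents.
3. Throughout a block, every agent plays the current output of the corresponding copy and adds up its subgradients.
4. In the first $\Delta$ rounds of the next block, these sums are added up along the tree. The root gives the average of the $n\tau$ subgradients to that copy.
5. In the remaining $\Delta$ rounds, the root broadcasts that copy's next output.

The tree has depth at most $\Delta$, so each decision arrives before it is needed.

### 4.2. Algorithm Analysis

Each agent evaluates one subgradient per round. Each tree edge carries two vectors in $\mathbb R^d$ per block, and no matrix is transmitted.

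Write $\Sigma_j=C_j^2$ with $C_j\succ0$. Then $\|g\|_{\Sigma_j}=\|C_jg\|$, so (3) is convex in $(\mu,C_0,\dots,C_J)$. Since $J=O(\log n)$, each of the $O(1+\log T)$ experts solves a convex program in $O(d^2\log n)$ variables. The number of terms in the program grows with time.

At an exact minimizer, differentiating in $\Sigma_j$ gives

$$\Sigma_j^{-1}=\sigma_j^{-2}I+\sum_{a\le b}\nu_{a,j}\,g_ag_a^T,\qquad\nu_{a,j}\ge0,$$

where $\sigma_j^2=\max\{\varepsilon_j^2,1/d\}$. This is the matrix of [1, 5], except that the weights of the past gradients are chosen afresh at each step.

## 5. Convergence Analysis

Define the rate

$$\mathcal R=\Delta\,M\Big(\min\Big\{\frac T\Delta,\ d+\frac{\sqrt d\,\Lambda}\Delta\Big\}\Big)+\frac{M(nT)}n .\tag{5}$$

**Theorem 1.** *Assume (i)–(iii), let $T\ge\max\{d\Delta,d^2/\alpha^2\}$, and let the drift be at most $\Lambda$. Then Algorithm 1 satisfies the following for every agent $i$.*

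*(a) With $\pi_k=1$ for one index $k$ determined by $\Lambda,d,\Delta,\alpha,T$, we have $R_{T,i}\le C\mathcal R$.*

*(b) With $\pi_k=2^{-k-1}$, which does not depend on $\Lambda$, we have $R_{T,i}\le C\big(1+\frac1{\alpha\sqrt d}\big)\mathcal R$.*

The second term of (5) is the regret of one learner who processes all $nT$ losses in sequence, shared equally among the agents. The first term is the cost of the network. It equals $\Delta\sqrt d$ when $\Lambda=0$, and it never exceeds $\Delta M(T/\Delta)$. In particular, fix the graph, $d$ and $\alpha$, and suppose that $\Lambda\le T^{o(1)}$. Then (a) gives

$$\limsup_{T\to\infty}\frac{R_{T,i}}{\ln T}\le\frac{Cd}{\alpha n},$$

whatever the topology.

The proof starts from a property of averages over intervals. When two intervals are merged, the distance between their centers can be converted into width at no cost.

**Lemma 2.** *Let $h:\mathbb R\to\mathbb R$ be convex, and let $s,s_1,s_2\ge0$ satisfy $s^2\le s_1s_2+(r_1-r_2)^2/4$. Then*

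$$\hat h\Big(\frac{r_1+r_2}2,s\Big)\le\frac{\hat h(r_1,s_1)+\hat h(r_2,s_2)}2 .$$

The proof is in Appendix A. In $d$ dimensions, the extra width increases a determinant.

**Lemma 3.** *Let $\mu,\mu'\in\mathbb R^d$, let $\Sigma,\Sigma'\succ0$, and let $g\ne0$. Put $\bar\mu=(\mu+\mu')/2$ and $\delta=|\langle g,\mu-\mu'\rangle|$. There is $\bar\Sigma\succ0$ such that, for all convex $h$, all $v\in\mathbb R^d$ and all $r\in\mathbb R$,*

$$\hat h\big(r+\langle v,\bar\mu\rangle,\|v\|_{\bar\Sigma}\big)\le\tfrac12\hat h\big(r+\langle v,\mu\rangle,\|v\|_\Sigma\big)+\tfrac12\hat h\big(r+\langle v,\mu'\rangle,\|v\|_{\Sigma'}\big),\tag{6}$$

*and, for all $\varepsilon>0$,*

$$K_\varepsilon(\bar\mu,\bar\Sigma)\le\tfrac12K_\varepsilon(\mu,\Sigma)+\tfrac12K_\varepsilon(\mu',\Sigma')-\frac1{17}\min\Big\{1,\frac{\delta^2}{\|g\|_{\Sigma'}^2}\Big\}.\tag{7}$$

*Proof.* By simultaneous diagonalization, write $\Sigma=UU^T$ and $\Sigma'=UW^2U^T$, where $W$ is positive and diagonal. Put $s=\|g\|_\Sigma=\|U^Tg\|$ and $s'=\|g\|_{\Sigma'}=\|WU^Tg\|$.

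*Case 1: $s>4s'$.* Some diagonal entry of $W$ is then less than $1/4$. Take $\bar\Sigma=U\big(\frac{I+W}2\big)^2U^T$. The triangle inequality gives $\|v\|_{\bar\Sigma}\le(\|v\|_\Sigma+\|v\|_{\Sigma'})/2$, so (6) follows from the convexity and monotonicity of $\hat h$.

Since $\bar\Sigma\preceq(\Sigma+\Sigma')/2$, the quantity $\|\bar\mu\|^2+\operatorname{tr}\bar\Sigma$ is at most its average over the two given pairs. Moreover,

$$\ln\det\bar\Sigma-\frac{\ln\det\Sigma+\ln\det\Sigma'}2=\sum_{l=1}^d\ln\frac{(1+W_{ll})^2}{4W_{ll}}\ge\ln\frac{25}{16}>\frac1{17},$$

because every summand is nonnegative. This proves (7).

*Case 2: $s\le4s'$.* Put $a=(\mu-\mu')/2$ and $\Gamma=UWU^T$, and take $\bar\Sigma=\Gamma+aa^T$. By the Cauchy–Schwarz inequality, $v^T\Gamma v\le\|v\|_\Sigma\|v\|_{\Sigma'}$. Therefore

$$\|v\|_{\bar\Sigma}^2\le\|v\|_\Sigma\|v\|_{\Sigma'}+\langle v,a\rangle^2,$$

and Lemma 2 gives (6).

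We have $\Gamma\preceq(\Sigma+\Sigma')/2$ and $\|\bar\mu\|^2+\|a\|^2=(\|\mu\|^2+\|\mu'\|^2)/2$. Hence $\|\bar\mu\|^2+\operatorname{tr}\bar\Sigma$ is again at most its average. Also, $\ln\det\Gamma$ equals the average of $\ln\det\Sigma$ and $\ln\det\Sigma'$, while

$$\ln\frac{\det\bar\Sigma}{\det\Gamma}=\ln(1+a^T\Gamma^{-1}a)\ge\ln\Big(1+\frac{\langle g,a\rangle^2}{g^T\Gamma g}\Big)\ge\ln\Big(1+\frac{\delta^2}{16s'^2}\Big).$$

Finally, $\ln(1+y/16)\ge\min\{1,y\}/17$ for $y\ge0$. This proves (7). □

The next lemma shows that every movement of the center is paid for by some level.

**Lemma 4.** *For every expert $k$ and every sequence of vectors $g_b$ of norm at most 1,*

$$\sum_{b=1}^S\ell_b(\mu_b^k)\le1+\inf\Phi_S .$$

*Proof.* Since $\inf\Phi_0\ge0$, it suffices to prove

$$\inf\Phi_b\ge\inf\Phi_{b-1}+\ell_b(\mu_b^k)-1/S.\tag{8}$$

This is clear if $g_b=0$, so assume $g_b\ne0$. Let $P=(\mu,(\Sigma_j))$ be the expert's chosen point, so that $\mu=\mu_b^k$. Let $P'=(\mu',(\Sigma_j'))$ be any feasible point. Put

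$$\delta=|\langle g_b,\mu-\mu'\rangle|\le1,\qquad s_j=\|g_b\|_{\Sigma'_j}.$$

Apply Lemma 3 at every level with $g=g_b$. All levels have the same midpoint $\bar\mu\in\mathcal X$, so we obtain a feasible point $\bar P$. By (6), (7) and the convexity of the functions $\ell_a$,

$$\inf\Phi_{b-1}\le\Phi_{b-1}(\bar P)\le\frac{\Phi_{b-1}(P)+\Phi_{b-1}(P')}2-\sum_j\frac{36}{\eta_j}\min\Big\{1,\frac{\delta^2}{s_j^2}\Big\}.$$

We have $\Phi_{b-1}(P)\le\inf\Phi_{b-1}+1/S$. Also $\ell_b(\mu')\ge\ell_b(\mu)-2\delta$, because $|y_b|\le1$ on $\mathcal X$ and $\beta\le1/2$. Adding the terms of step $b$ and using (1), we get

$$\Phi_b(P')\ge\inf\Phi_{b-1}+\ell_b(\mu)-\frac1S-2\delta+\sum_j\Big[\frac{72}{\eta_j}\min\Big\{1,\frac{\delta^2}{s_j^2}\Big\}+h_j\Big(\frac{s_j}2\Big)\Big].$$

All brackets are nonnegative. It remains to find, for $\delta>0$, one bracket that is at least $2\delta$.

Take the largest $j$ with $\delta\le\delta_j$, which exists because $\delta_0=1$. Put $z=\sqrt{\delta/\eta_j}$. The inequality $\delta\le\delta_j$ implies $\eta_j\delta\le1$ and $\psi_j(2z)=4\delta$. If $j<J$, then $\delta>\delta_{j+1}$, so $\varepsilon_j\le z$. In all cases, therefore, $h_j(3z)\ge\psi_j(2z)=4\delta$.

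If $s_j\ge6z$, the second term of bracket $j$ is at least $4\delta$. If $s_j<6z$, then $\min\{1,\delta^2/s_j^2\}\ge\eta_j\delta/36$, so the first term is at least $2\delta$. Taking the infimum over $P'$ proves (8). □

**Lemma 5.** *For each expert $k$ with $\pi_k>0$, there is a convex function $\psi^{(k)}$ with the following property. For all vectors $g_b$ of norm at most 1 and all $u\in\mathcal X$, the numbers $r_b=\langle g_b,x_b-u\rangle$ satisfy*

$$\sum_{b=1}^S\big[r_b-2\beta r_b^2-\psi^{(k)}(r_b)\big]\le B_k+\frac1\beta\ln\frac1{\pi_k}.\tag{9}$$

*Here $\psi^{(0)}=0$ and $B_0=CM(S)$. For $k\ge1$,*

$$0\le\psi^{(k)}(r)\le\min\{2^{-k}|r|,\ \eta r^2\},\qquad B_k=CM(4^kd)+\frac{Cd}\eta\Big(1+\ln_+\frac{\eta^2S}{d^2}\Big).$$

*Proof.* For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$. Hence $w_{b+1,k}\le w_{b,k}(1-\beta y_b(\mu_b^k))$. By (4), $\sum_kw_{b,k}y_b(\mu_b^k)=0$, so the total weight never increases. It follows that $w_{S+1,k}\le1$, that is,

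$$\sum_b\ell_b(\mu_b^k)\ge-\frac1\beta\ln\frac1{\pi_k}.\tag{10}$$

Now evaluate $\Phi_S$ at $\mu=u$ and $\Sigma_j=\varepsilon_j^2I$. For $j<J$ and $s\le\varepsilon_j$, the definition of $h_j$ gives $\hat h_j(r,s)\le\psi_j(r)$. The derivative of $\psi_J$ is $2\eta_J$-Lipschitz, so $\hat h_J(r,s)\le\psi_J(r)+\eta_J\varepsilon_J^2$ for $s\le\varepsilon_J$.

Put $\psi^{(k)}=\sum_{j=1}^J\psi_j$. The stated bound on this function follows from $\sum_{j\ge1}\gamma_j\le\gamma$ and $\sum_{j\ge1}\eta_j\le\eta$. Since $\ell_b(u)=-r_b+\beta r_b^2$, Lemma 4 together with (2) and (10) bounds the left side of (9) by

$$\frac1\beta\ln\frac1{\pi_k}+1+S\eta_J\varepsilon_J^2+612\sum_{j=0}^J\frac{Q(\varepsilon_j^{-2})}{\eta_j}.$$

The constant 1 is absorbed in $B_k$, because $M(N)\ge1$ for $N\ge1$. We bound the last two terms.

For $k=0$, we have $Q(\varepsilon_0^{-2})=\alpha M(S)$ and $S\alpha\varepsilon_0^2=\min\{\sqrt S,d/\alpha\}\le M(S)$. This gives $B_0$.

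Let $k\ge1$. Since $\eta_J=\eta/2$, level $J$ and the term $S\eta_J\varepsilon_J^2$ together give the second term of $B_k$. For the other levels, checking the two possible values of $\omega$ shows that

$$M(d/\gamma^2)=\frac1\alpha Q\Big(\frac{\alpha\omega}{\gamma^2}\Big)=\frac d\omega\Big(1+\ln\frac{\omega^2}{\gamma^2d}\Big).\tag{11}$$

We have $\eta_1\le\omega$, so $\varepsilon_0^{-2}=2\alpha\eta_1/\gamma^2\le2\alpha\omega/\gamma^2$. By (11), level 0 contributes at most $CM(d/\gamma^2)$.

If $J\ge2$, the minimality of $J$ gives $\eta_1>\omega/2$. For $1\le j<J$ we then have

$$\eta_j\ge2^{j-2}\omega,\qquad\varepsilon_j^{-2}=\frac{16\eta_j\eta_{j+1}}{\gamma_{j+1}^2}\le32\cdot16^j\,\frac{\omega^2}{\gamma^2}.$$

These levels contribute at most

$$C\sum_{j\ge1}\frac d{2^j\omega}\Big(1+j+\ln\frac{\omega^2}{\gamma^2d}\Big)\le CM(d/\gamma^2).$$

Since $d/\gamma^2=4^kd$, the proof is complete. □

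We now use the linear bound on $\psi^{(k)}$ for the mean of the averaged gradient and the quadratic bound for its noise.

**Lemma 6.** *Assume (i)–(iii) and drift at most $\Lambda$. Let $\pi_k>0$. Put $\gamma=2^{-k}$ if $k\ge1$, and $\gamma=0$ if $k=0$. Then*

$$R_{T,i}\le4\tau\Big(B_k+\frac1\beta\ln\frac1{\pi_k}\Big)+4\gamma\Lambda .$$

*Proof.* Fix a block, and let $x$ be the decision played in it. For a round $t$ of this block, put $z_{t,j}=\langle g_j(t),x-x^*\rangle$. Define the following averages over the block:

$$r=\frac1{n\tau}\sum_{t,j}z_{t,j},\qquad m=\frac1{n\tau}\sum_{t,j}\mathbb E[z_{t,j}\mid\mathcal H_t],\qquad v=\frac1{n\tau}\sum_{t,j}\mathbb E[z_{t,j}^2\mid\mathcal H_t],$$

$$q=\frac1\tau\sum_t\big(F_t(x)-F_t(x^*)\big),\qquad\lambda=\frac1\tau\sum_t\Big(F_t(x^*)-\min_{\mathcal X}F_t\Big).$$

The number $r$ is the one that appears in (9) for $u=x^*$. We have $q\ge-\lambda$, and Lemma 1 gives $m\ge q+\alpha v/4$. Jensen's inequality gives $\mathbb Er^2\le\mathbb Ev$.

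The centered variables $z_{t,j}-\mathbb E[z_{t,j}\mid\mathcal H_t]$ are pairwise uncorrelated. Within a round this follows from (iii), and between rounds it follows by conditioning. Therefore

$$\mathbb Er=\mathbb Em,\qquad\mathbb E(r-m)^2\le\frac{\mathbb Ev}{n\tau}.$$

By convexity,

$$\psi^{(k)}(r)\le\tfrac12\psi^{(k)}(2m)+\tfrac12\psi^{(k)}\big(2(r-m)\big)\le\gamma|m|+2\eta(r-m)^2 .$$

Since $2\beta=2\eta/(n\tau)=\alpha/16$, we obtain

$$\mathbb E\big[r-2\beta r^2-\psi^{(k)}(r)\big]\ge\mathbb E\big[m-\gamma|m|-\alpha v/8\big].$$

The function $y\mapsto y-\gamma|y|$ has slope at least $1/2$ everywhere. Using $m\ge q+\alpha v/4$ and then $q\ge-\lambda$, we find

$$m-\gamma|m|-\alpha v/8\ge q-\gamma|q|\ge(1-\gamma)q-2\gamma\lambda .$$

Sum over all blocks and apply (9) to each of the two copies. The expected sum of the numbers $\tau q$ is $R_{T,i}$, and that of the numbers $\tau\lambda$ is at most $\Lambda$. Dividing by $1-\gamma\ge1/2$ proves the claim. □

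*Proof of Theorem 1.* We have $S\le T/\Delta$, $\Delta\le n$ and $\alpha^2T/d^2\ge1$. Hence $\eta^2S/d^2\le(\alpha^2nT/d^2)^3$, and

$$\frac{\tau d}\eta\Big(1+\ln_+\frac{\eta^2S}{d^2}\Big)\le\frac{96\,M(nT)}n.\tag{12}$$

Put $N=d+\sqrt d\,\Lambda/\Delta$. If $N\ge T/\Delta$, choose $k=0$. Then $\tau B_0\le C\Delta M(T/\Delta)\le C\mathcal R$.

Otherwise, put $N'=N\max\{1,\alpha^2N/d^2\}$, and choose the least $k\ge1$ with $4^kd\ge N'$. Then $4^kd\le4N'\le4T^2$, so expert $k$ is available. The definition of $M$ gives $M(N')\le2M(N)$, and hence $M(4^kd)\le8M(N)$. Moreover,

$$2^{-k}\Lambda\le\frac{\sqrt d\,\Lambda}{\sqrt{N'}}\le\frac{\Delta N}{\sqrt{N'}}=\Delta\min\{\sqrt N,d/\alpha\}\le\Delta M(N).$$

Lemma 6 and (12) now prove (a).

For (b), the prior adds at most $C\Delta(k+1)/\alpha$. We have $M(d)=\sqrt d$, and the derivative of $M(y)$ with respect to $\ln y$ is at least $\sqrt d/2$ for $y\ge d$. Thus $M(4^kd)\ge\sqrt d\,(1+k\ln2)$, and the added term is at most $C\Delta M(4^kd)/(\alpha\sqrt d)$. For the chosen $k$ we have $\Delta M(4^kd)\le8\mathcal R$; when $k=0$, this uses $T\ge d\Delta$. This proves (b). □

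**Remark 1** (the best decision in hindsight). When $\Lambda=0$, replacing $x^*$ by the minimizer $\hat x$ of the realized total loss $\mathcal L=\sum_{t,j}f_{t,j}$ adds at most $(1+\frac d\alpha\ln(nT))/n$ to the expected regret per agent.

To see this, fix $u\in\mathcal X$ and put $Z_{t,j}=e^{\alpha(f_{t,j}(x^*)-f_{t,j}(u))}$. For $0<\theta\le1$, exp-concavity and the inequality $F_t(x^*+\theta(u-x^*))\ge F_t(x^*)$ give

$$\sum_j\mathbb E\big[\ln(1+\theta(Z_{t,j}-1))\mid\mathcal H_t\big]\le0 .$$

Dividing by $\theta$ and letting $\theta\to0$ yields $\frac1n\sum_j\mathbb E[Z_{t,j}\mid\mathcal H_t]\le1$. By (iii) and the arithmetic–geometric mean inequality, $\mathbb Ee^{\alpha(\mathcal L(x^*)-\mathcal L(u))}\le1$.

Now average over uniform $u\in\mathcal X$. The set $\hat x+(\mathcal X-\hat x)/(nT)$ has relative volume at least $(nT)^{-d}$, and $\mathcal L\le\mathcal L(\hat x)+1$ on it. Jensen's inequality gives $\mathbb E[\mathcal L(x^*)-\mathcal L(\hat x)]\le1+\frac d\alpha\ln(nT)$, as claimed.

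## 6. Optimality and Application

### 6.1. A Lower Bound on Every Network

**Theorem 2.** *Let $\mathcal X$ be the ball of radius $1/2$ centered at 0. Fix any connected graph with $n\ge2$, any $0<\alpha\le1$ and $\Lambda\ge0$, and any $T\ge\max\{d\Delta,d^2/\alpha^2\}$. For every algorithm, there are losses satisfying (ii) and (iii), with drift at most $\Lambda$, for which*

$$\max_iR_{T,i}\ge c\,\mathcal R .$$

*The algorithm may be randomized, know $\Lambda$, observe whole local loss functions, and send messages of any size.*

Together with Theorem 1(a), this shows that the minimax regret is $\Theta(\mathcal R)$. Both terms of (5) come from one construction for a single learner, which is proved in Appendix B.

**Lemma 7.** *Let $\mathcal X$ be as in Theorem 2, and let $N\ge d$ be an integer. There are a random parameter $\theta$, a point $x_\theta\in\mathcal X$, and random losses $\phi_1,\dots,\phi_N$ satisfying (ii), with the following properties.*

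*(a) Given $\theta$, the losses are independent, and $x_\theta$ minimizes every $\mathbb E[\phi_m\mid\theta]$.*

*(b) Every realization satisfies $\phi_m(0)-\min\phi_m\le1/\sqrt d$. If $N=d$, the realized losses have a common minimizer.*

*(c) If each $u_m\in\mathcal X$ depends only on $\phi_1,\dots,\phi_{m-1}$ and independent randomness, then*

$$\mathbb E\sum_{m=1}^N\big(\phi_m(u_m)-\phi_m(x_\theta)\big)\ge cM(N).$$

*Proof of Theorem 2.* It suffices to force each term of (5) separately.

*The noise term.* Take $N=nT$ and $f_{t,j}=\phi_{(t-1)n+j}$. For each fixed $\theta$, part (a) shows that (iii) holds and that the drift is zero. Fix an agent $i$, and put $u_{(t-1)n+j}=x_i(t)$ for all $j$. These points satisfy the condition in (c). Hence the average of $R_{T,i}$ over $\theta$ is at least $cM(nT)/n$, and some $\theta$ attains this bound.

*The network term.* Put $\tau'=\lceil\Delta/2\rceil$, and take two agents at distance $\Delta$. Every agent is at distance at least $\tau'$ from one of them. So one of the two, say $i$, is at distance at least $\tau'$ from all agents in a set $A$ with $|A|\ge n/2$. Let

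$$N=\max\Big\{d,\ \Big\lfloor\min\Big\{\frac T\Delta,\frac{\sqrt d\,\Lambda}\Delta\Big\}\Big\rfloor\Big\}.$$

Then $N\tau'\le T$ and $3N\ge\min\{T/\Delta,\,d+\sqrt d\Lambda/\Delta\}$.

Form $N$ blocks of $\tau'$ rounds. Throughout block $m$, give the loss $\phi_m$ to every agent in $A$. All other losses are zero. Each realization is a deterministic sequence, so it satisfies (iii). By (b), its drift is zero if $N=d$, and is at most $N\tau'/\sqrt d\le\Lambda$ otherwise.

No information about $\phi_m$ reaches agent $i$ before its last decision in block $m$. The average $u_m$ of its decisions in that block therefore satisfies the condition in (c). By convexity, its regret against $x_\theta$, averaged over $\theta$ and the realizations, is at least

$$\frac{|A|}n\,\tau'\,cM(N)\ge\frac c4\,\Delta M(N).$$

Some realization attains this bound. Since $M(3N)\le3M(N)$, this gives the first term of (5). □

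### 6.2. Sensor Networks

In the estimation problem of [1, 3], sensor $i$ observes a noisy linear measurement of an unknown $x^*\in\mathcal X$. We allow the measurement matrices to change:

$$y_{t,i}=H_{t,i}x^*+v_{t,i}.$$

The matrices $H_{t,i}$ may be chosen adaptively before the noise is drawn, and they may have any rank. The noises are conditionally independent across sensors. Scale the data so that $\|H_{t,i}\|\le1$ and $\|y_{t,i}-H_{t,i}x\|\le1$ on $\mathcal X$.

If the noise has conditional mean zero, the squared loss $\frac12\|y_{t,i}-H_{t,i}x\|^2$ satisfies (ii) with $\alpha=1$ and has drift zero. If the noise is conditionally symmetric, the same holds for the nonsmooth loss $-\ln(2-\|y_{t,i}-H_{t,i}x\|)$, which is an even convex function of the residual.

In both cases, for $T\ge\max\{d\Delta,d^2\}$, Theorem 1(b) gives

$$R_{T,i}=O\Big(\Delta\sqrt d+\frac dn\ln\frac{enT}{d^2}\Big).$$

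No observability or persistent excitation condition is needed. If jamming biases the measurements while preserving (ii) and (iii), the same algorithm has regret $O(\mathcal R)$ for the resulting drift, without retuning.

## 7. Conclusion and Discussion

For $\alpha\le1$ and $T\ge\max\{d\Delta,d^2/\alpha^2\}$, formula (5) gives the minimax regret on the ball, up to a universal constant, for every connected graph and every drift budget. The cost of independent noise is shared by all agents. The diameter multiplies only the cost of locating the minimizer and of coping with its drift.

Several questions remain. We do not determine the rate for shorter horizons or for $\alpha>1$. Our protocol uses a fixed spanning tree and exact real messages. Finally, our updates are more expensive than those of ONS. In the noiseless cutting-plane game, regret $O(\sqrt d)$ is possible with $O(d^2)$ operations per round [19], and it would be useful to attain (5) at that cost.

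## Appendix

### A. Proof of Lemma 2

On a compact interval, a convex function is a uniform limit of piecewise linear convex functions. Each of these is an affine function plus a nonnegative combination of translates of $|\cdot|$. Affine functions give equality in the lemma, and the hypothesis is invariant under translation. It therefore suffices to treat $h(r)=|r|$.

In this case $\hat h(r,s)=|r|$ for $s\le|r|$, and $\hat h(r,s)=(s^2+r^2)/(2s)$ otherwise. Consequently, for $m\ge|r|$,

$$\hat h(r,s)\le m\quad\Longleftrightarrow\quad s\le m+\sqrt{m^2-r^2}.\tag{A.1}$$

For $l=1,2$, put

$$m_l=\hat h(r_l,s_l),\qquad p_l=\sqrt{m_l+r_l},\qquad q_l=\sqrt{m_l-r_l}.$$

Then $r_l=(p_l^2-q_l^2)/2$, and (A.1) gives $s_l\le(p_l+q_l)^2/2$. By the hypothesis on $s$, the number $4s$ is at most the Euclidean norm of the vector

$$\big(2(p_1+q_1)(p_2+q_2),\ \ p_1^2-p_2^2-q_1^2+q_2^2\big).$$

This vector is the sum of

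$$(2p_1p_2,\ p_1^2-p_2^2),\qquad(2q_1q_2,\ q_2^2-q_1^2),\qquad(2p_1q_2+2p_2q_1,\ 0).$$

Write $p=(p_1,p_2)$ and $q=(q_1,q_2)$. The three norms are $\|p\|^2$, $\|q\|^2$ and at most $2\|p\|\|q\|$. With $\bar m=(m_1+m_2)/2$ and $\bar r=(r_1+r_2)/2$, the triangle inequality gives

$$s\le\frac{(\|p\|+\|q\|)^2}4=\bar m+\sqrt{\bar m^2-\bar r^2}.$$

By (A.1), $\hat h(\bar r,s)\le\bar m$. □

### B. Proof of Lemma 7

Put $p=\lfloor N/d\rfloor$ and $\rho=1/(2\sqrt d)$, so that $[-\rho,\rho]^d\subset\mathcal X$. Let $\chi(z)=(\alpha z^2-z)/2$. On $[-1/2,1/2]$ we have $-1\le\chi'\le0$ and $\chi''=\alpha\ge\alpha(\chi')^2$. Thus $\chi$ is nonincreasing, 1-Lipschitz and $\alpha$-exp-concave there. The same holds for $\chi(\min\{z,\rho\})=\max\{\chi(z),\chi(\rho)\}$.

Let $\theta_1,\dots,\theta_d$ be independent, with a common prior chosen below. The first $pd$ steps cycle through the coordinates. At a step $m$ with coordinate $l$, draw an independent sign $\xi_m\in\{\pm1\}$ with mean $\theta_l$, and set

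$$\phi_m(x)=\chi(\min\{\xi_mx_l,\rho\}).$$

The remaining losses are zero.

A nonzero loss satisfies $\phi_m(0)-\min\phi_m=-\chi(\rho)\le\rho/2$. If $N=d$, the point $\rho(\xi_1,\dots,\xi_d)$ minimizes all the losses. This proves (b).

Clipping a coordinate to $[-\rho,\rho]$ never increases a loss, so we may assume that all decisions lie in the cube. For $x_l=z\in[-\rho,\rho]$, the expected loss given $\theta$ is

$$(\alpha z^2-\theta_lz)/2.\tag{B.1}$$

Let the $l$th coordinate of $x_\theta$ be $\theta_l/(2\alpha)$ clipped to $[-\rho,\rho]$. This proves (a).

For (c), we use two standard priors. Observations of the other coordinates carry no information about $\theta_l$.

*First prior.* Let $\theta_l=\pm\vartheta$ with equal probabilities, where $\vartheta=1/(2\sqrt p)$. The Kullback–Leibler divergence between the two laws of at most $p$ signs is at most

$$p\,\vartheta\ln\frac{1+\vartheta}{1-\vartheta}\le4p\vartheta^2=1 .$$

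By Pinsker's inequality, the learner's coordinate $z$ satisfies $\theta_lz\le0$ with probability at least $(1-2^{-1/2})/2\ge1/8$. On that event (B.1) is nonnegative, whereas its minimum is at most $-\min\{\vartheta\rho/4,\ \vartheta^2/(8\alpha)\}$. Summing over the $pd$ steps gives regret at least

$$c\min\{\sqrt{pd},\ d/\alpha\}.\tag{B.2}$$

*Second prior.* Put $w=\alpha\rho\le1/2$, and let $\theta_l$ have density $w^{-1}\cos^2(\pi\theta/(2w))$ on $[-w,w]$. The excess of (B.1) over its minimum is now $(2\alpha z-\theta_l)^2/(8\alpha)$.

The van Trees inequality [20] states that, for a regular model and an absolutely continuous prior density vanishing at the endpoints of its interval, every estimator has mean squared error at least $1/(I_{\rm data}+I_{\rm prior})$. Here $I_{\rm data}$ is the Fisher information of the data averaged over the prior, and $I_{\rm prior}$ is the Fisher information of the prior.

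One sign has information $1/(1-\theta_l^2)\le4/3$, and $I_{\rm prior}=\pi^2/w^2\le40d/\alpha^2$. Applying the inequality to the estimator $2\alpha z$ at each step gives regret at least

$$\frac d{8\alpha}\sum_{j=0}^{p-1}\frac1{4j/3+40d/\alpha^2}\ge\frac{3d}{32\alpha}\ln\Big(1+\frac{\alpha^2p}{30d}\Big).\tag{B.3}$$

Choose the prior that gives the larger of (B.2) and (B.3). The regret is then at least $cM(pd)$. Since $pd\ge N/2$, we have $M(pd)\ge M(N)/2$, which proves (c). □
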